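# Sharp Limits for Rich Bayesian Last Layers in Randomly Initialized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich Bayesian last layers (Rich-BLL; Calvo-Ordoñez et al., 2026) enlarge the variance of a Bayesian last layer (BLL) with projected NTK features, and reduce cost by subsampling. We determine, up to logarithmic factors, how large this gain is and how small the subsample can be for ReLU networks at Gaussian initialization. We assume the NTK parameterization, a fixed number $\ell\ge2$ of hidden layers of width $n\to\infty$, fixed noise, and $n^{1+\epsilon}\le N\le n^{2-\epsilon}$ training inputs drawn uniformly from a sphere of dimension between $n$ and $\mathrm{poly}(n)$. For an explicit exponent $\beta_\ell$, approximating all variances within a constant factor takes $k_*=\min\{N,n^{\max(1,\beta_\ell)}\}$ points. Uniform subsampling achieves this size, and no algorithm that also handles repeated inputs can use fewer. The largest gain over the training inputs is $k_*/n$, no last-layer prior gains more, and the gain at a fresh input tends to one. With two or three hidden layers, nearly linear subsamples suffice, but the gain on the training inputs is at most polylogarithmic. With five or more, Rich-BLL recovers the NTK-GP variance up to logarithms at some training input, but subsampling cannot save a polynomial factor. The proofs rest on showing that the last-layer second-moment matrix has smallest eigenvalue $\tilde\Theta(n^{-1-\beta_\ell})$.

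## 1. Introduction

A Bayesian last layer quantifies uncertainty by linear regression on the $r$ final features of a network. It is much cheaper than the Gaussian process built from all parameter gradients (the NTK-GP), but its variances are smaller.

Calvo-Ordoñez et al. (2026), cited below as [CO], narrow this gap by regressing the remaining gradients on the last-layer features. They prove that the resulting variance is never below that of the BLL [CO, Theorem 3.3]. They also bound the error of a posterior computed from $k$ uniformly chosen training points [CO, Theorem 3.5], and argue that $k=O(r)$ should be enough. Two quantitative questions remain. The first theorem does not say how much variance is gained. The hypothesis of the second forces $k\ge r^2$, so it does not reach the proposed subsample size.

We answer both questions for randomly initialized ReLU networks with high-dimensional spherical inputs. We work with more data than last-layer features and fewer data than weights per layer. The answers depend on depth through one number $\beta$, which measures how rarely the least active neurons fire. Such a neuron singles out a few training inputs, and Rich-BLL assigns those inputs a large variance. A small subsample never sees the neuron fire. The gain and the cost of subsampling therefore have the same source.

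**Table 1.** Results under Assumption 1, up to logarithmic factors and with exponents rounded. The width is $n$ and the number of training points is $N$.

| Hidden layers | $\beta$ | Subsample size $k_*$ | Largest gain over the training inputs |
|---|---|---|---|
| 2 | 0.47 | $n$ | $1$ |
| 3 | 0.98 | $n$ | $1$ |
| 4 | 1.53 | $\min\{N,n^{1.53}\}$ | $\min\{N/n,n^{0.53}\}$ |
| 5 or more | $\ge2.13$ | $N$ | $N/n$ |

Under Assumption 1 below, we prove the following.

- We determine the small eigenvalues of the last-layer second-moment matrix, and bound its leverage scores, when all hidden layers have the same width.
- We show that the NTK correction has no asymptotic effect at a fresh input, and find the exact exponent of its largest effect on the training inputs.
- We show that $\tilde O(k_*)$ uniformly chosen points give a constant-factor approximation. From four hidden layers on, a subsample of size between $n\log^2n$ and $k_*/\mathrm{polylog}\,n$ loses the whole polynomial gain at some input.
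- We prove a matching lower bound for all algorithms, including adaptive ones, when inputs may be repeated.

## 2. Preliminaries

**Predictive variances.** Split the parameter gradient $\phi^p(x)$ into its last-layer part $\phi^r(x)\in\mathbb R^r$ and the remainder $\phi^m(x)$. Let $\Phi^p,\Phi^r,\Phi^m$ be the corresponding feature matrices on training inputs $x_1,\dots,x_N$. Put $G=\Phi^{r\top}\Phi^r$, and let $\Pi$ be the orthogonal projector onto the column space of $\Phi^r$. The entry $\Pi_{ii}$ is the *leverage* of $x_i$.

For a positive definite prior covariance $C_0$, the last-layer posterior variance is

$$\phi^r(x)^\top\big(\sigma^{-2}G+C_0^{-1}\big)^{-1}\phi^r(x).\tag{1}$$

The BLL variance $S^{\rm bll}(x)$ uses $C_0=I$. The Rich-BLL variance $S^B(x)$ uses $C_0=I+A^\top A$ with $A=\Phi^{m\top}\Phi^rG^+$. The pseudoinverse extends the definition of [CO] to singular $G$. We write $S^{\rm ntk}(x)$ for the analogue of $S^{\rm bll}(x)$ with the full features $\phi^p$.

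The subsampled variance $S^{B,k}(x)$ is the variant used in the experiments of [CO]. A uniform $k$-subset $\mathcal S$ of the data supplies both $G_k$ and $A_k$. Then (1) is evaluated with $(N/k)G_k$ in place of $G$ and with $C_0=I+A_k^\top A_k$. None of these variances depends on the labels.

**Assumption 1.** Fix $\ell\ge2$, $\sigma>0$ and $\epsilon\in(0,1/2)$, and let $n\to\infty$. The network is

$$a^0(x)=x,\qquad a^t(x)=\sqrt{2/n}\,\big(W^ta^{t-1}(x)\big)_+\in\mathbb R^n,\qquad f(x)=v\cdot a^\ell(x)+v_0 .$$

The entries of $W^1,\dots,W^\ell$ and $v$ are independent standard Gaussians. The inputs are independent of the weights and iid uniform on the unit sphere of $\mathbb R^d$, where

$$n\le d\le n^{O(1)},\qquad n^{1+\epsilon}\le N\le n^{2-\epsilon}.$$

Thus $\phi^r=(a^\ell,1)$ and $r=n+1$.

**The exponent.** Let $\kappa(\rho)=\pi^{-1}\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$ be the ReLU correlation map (Cho & Saul, 2009). Set $\rho_0=0$ and $\rho_t=\kappa(\rho_{t-1})$, and define

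$$\beta=\frac{\rho_{\ell-1}}{1-\rho_{\ell-1}},\qquad \alpha=\max\{1,\beta\},\qquad k_*=\min\{N,n^\alpha\}.$$

The sequence $\rho_t$ increases, and $\rho_1,\dots,\rho_4$ are approximately $0.318$, $0.494$, $0.605$ and $0.681$. Hence $\beta>1$ exactly when $\ell\ge4$, and $\beta>2$ exactly when $\ell\ge5$.

**Conventions.** Write $\Lambda=\log n$. Constants $c,C>0$ do not depend on $n$. The symbols $\lesssim$, $\gtrsim$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors $C\Lambda^C$. "With high probability" (w.h.p.) means with probability $1-o(1)$. A probability is *negligible* if it is $O(n^{-D})$ for every fixed $D$.

## 3. Main Results

We first describe the last-layer features. We then use this description to compute the gain of Rich-BLL and the required subsample size. Assumption 1 is in force throughout.

### 3.1. The Spectrum of the Last-Layer Features

Let $\Sigma=\mathbb E_x[\phi^r(x)\phi^r(x)^\top]$. Its smallest eigenvalue enters [CO, Theorem 3.4] as an unspecified positive constant. It is in fact polynomially small in the width, with an exponent that grows with depth.

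**Theorem 1.** *For any deterministic sequence $1\le i\le n/8$, w.h.p. the $i$-th smallest eigenvalue of $\Sigma$ is $\tilde\Theta\big(n^{-1}(i/n)^\beta\big)$. In particular,*

$$\lambda_{\min}(\Sigma)=\tilde\Theta(n^{-1-\beta}).$$

*Moreover, w.h.p., $\phi^r(x)^\top\Sigma^{-1}\phi^r(x)\lesssim n^\alpha$ outside a set of inputs of negligible probability.*

See Appendix A.3 for the proof. The difficulty is to rule out cancellations among $n$ dependent neurons at the scale $n^{-\beta}$. We attach to each neuron a test function that is supported near its kink and is orthogonal to all polynomials of low degree. This function detects its own neuron, while its correlation with every other neuron can be made smaller than any prescribed power of $1/n$.

### 3.2. The Gain from the NTK Correction

As the prior becomes flat, the variance (1) at $x_i$ increases to $\sigma^2\Pi_{ii}$. The next result places Rich-BLL within a constant factor of this ceiling.

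**Theorem 2.** *W.h.p., for every training input $x_i$,*

$$c\,\Pi_{ii}\le S^B(x_i)\le\sigma^2\Pi_{ii},\qquad c\le S^{\rm ntk}(x_i)\le\sigma^2,\qquad S^{\rm bll}(x_i)\ge c\,n/N .$$

Appendix A.4 gives the proof. On the training inputs, the Jacobian computation therefore achieves what a flat prior achieves, up to a constant. The gain is determined by how uneven the leverages are.

**Theorem 3.** *The following hold w.h.p.*

*(a) At a fresh input $x$ from the training distribution,*

$$S^B(x)=(1+o(1))\,S^{\rm bll}(x)=\tilde\Theta(n/N),\qquad\text{whereas}\qquad S^{\rm ntk}(x)\ge c .$$

*(b) The largest gain on the training inputs is*

$$\max_{i\le N}\frac{S^B(x_i)}{S^{\rm bll}(x_i)}=\tilde\Theta\Big(\frac{k_*}{n}\Big).$$

*The upper bounds on $S^B$ in (a) and (b) hold for every prior $C_0$ in (1), even one chosen from the data.*

We prove this in Appendix A.6. For $\ell\ge5$ we have $k_*=N$. At some training input, Rich-BLL then raises the variance from $\tilde\Theta(n/N)$ to the NTK-GP level $\tilde\Theta(1)$. Part (a) shows that no last-layer prior can do this at typical inputs.

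### 3.3. The Size of the Subsample

The hypothesis of [CO, Theorem 3.5] involves the ratio of the largest squared feature norm to the smallest population eigenvalue. It requires $k$ to exceed the square of this ratio. The ratio is always at least $r$, so the hypothesis cannot be met when $N\le n^{2-\epsilon}$. The actual threshold is $k_*$.

**Theorem 4.** *There is a constant $C$ for which the following hold.*

*(a) If $\min\{N,k_*\Lambda^C\}\le k\le N$, then w.h.p.*

$$C^{-1}S^B(x)\le S^{B,k}(x)\le C\,S^B(x)\qquad\text{for all }x\in\mathbb R^d .$$

*(b) If $\ell\ge4$ and $n\Lambda^2\le k\le k_*/\Lambda^{2\beta+1}$, then w.h.p. some training input $x^*$ satisfies*

$$S^B(x^*)\gtrsim\frac{k_*}{N},\qquad S^{B,k}(x^*)\lesssim\frac nN,\qquad S^{\rm bll}(x^*)\lesssim\frac nN .$$

For two or three hidden layers, part (a) confirms the subsample size proposed in [CO], up to logarithms and at constant-factor accuracy. For four or more, part (b) refutes it on iid data. The error is in the direction of overconfidence, since the variance at $x^*$ falls back to the BLL level.

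A different estimator does not help if it must also handle repeated inputs.

**Theorem 5.** *W.h.p. the training list $X=(x_1,\dots,x_N)$ contains an input $x^*$ with the following property. Given $1\le k\le N/10$, form $X'$ by overwriting $\lceil N/(10k)\rceil$ uniformly random entries of $X$ with $x^*$. Consider any randomized algorithm that knows the network, $N$, $\sigma$ and $x^*$, reads at most $k$ entries of its training list adaptively, and estimates $S^B(x^*)$ for that list. On at least one of $X$ and $X'$, its estimate is wrong by a factor $\tilde\Omega(\sqrt{k_*/k})$ with probability at least $2/5$.*

*Theorem 4(a) also holds for the lists $X'$.*

The upper and lower bounds thus concern the same inputs. Appendix A.7 proves both theorems. Together with Theorem 3(b), they say that the required subsample size is the width times the largest gain, up to logarithms.

## 4. Related Work

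**Last-layer and full-network uncertainty.** The method and the questions studied here come from [CO]. Wilson et al. (2026) compare last-layer and full linearizations of random networks through the Bayes free energy, with $N$ proportional to the width. We study individual predictive variances of the projected model, with $N$ polynomially larger than the width.

**Rarely active neurons.** Luther & Seung (2019) observed that the means of preactivations dominate their fluctuations in deep random ReLU networks, so that many neurons are almost always on or off. Our $\beta$ is the activation drift ratio of Francazi et al. (2024) and Bassi et al. (2026). In that work, the value $1$ separates neutral from biased initial predictions. Norton (2026) studies a related ratio as a predictor of dead units. We take this mechanism from the literature. What we add is the lower bound on the whole second-moment matrix and the resulting sharp exponents.

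**Feature spectra and subsampling.** Fan & Wang (2020) and Schröder et al. (2023) describe limiting spectral distributions of deep random features. Such limits do not determine polynomially small eigenvalues. Nguyen et al. (2021) bound the smallest singular value of a feature matrix that has more neurons than data points, which is the opposite regime to ours. Our Lemma A.7 follows the approach of Oymak & Soltanolkotabi (2020), Montanari & Zhong (2022) and Bombari et al. (2022) to the smallest NTK eigenvalue, and we claim no novelty for it. That leverage controls uniform sampling is classical (Tropp, 2011; Bach, 2013; Cohen et al., 2013), and Theorem 5 uses a standard indistinguishability argument. The work lies in computing the leverage for a deep network.

## 5. Conclusion

Under Assumption 1, one exponent determines both the largest gain of Rich-BLL on the training inputs and the amount of data needed to preserve it. A polynomial gain appears at exactly the depth where nearly linear subsamples stop working.

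These results are asymptotic and concern untrained networks without normalization layers. They do not contradict the experiments of [CO], which use trained networks and include out-of-distribution inputs. How feature learning changes the exponent remains open.

## A. Proofs

### A.1. Standard Tools

For features $\phi$ with feature matrix $\Phi$ and identity prior, the posterior variance is

$$S(x)=\max_{b\ne0}\frac{(b\cdot\phi(x))^2}{\|b\|^2+\sigma^{-2}\|\Phi b\|^2}=\min_{z\in\mathbb R^N}\Big\{\|\phi(x)-\Phi^\top z\|^2+\sigma^2\|z\|^2\Big\}.\tag{2}$$

For every prior $C_0$,

$$\phi^r(x)\phi^r(x)^\top\preceq\chi G\quad\Longrightarrow\quad\text{the variance (1) is at most }\sigma^2\chi ,\tag{3}$$

because $\chi G\preceq\sigma^2\chi(\sigma^{-2}G+C_0^{-1})$. We use three instances of (3).

- For $x=x_i$, one can take $\chi=\Pi_{ii}$.
- If $x$ occurs $M$ times in the data, one can take $\chi=1/M$.
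- If $x$ has leverage $\chi'<1$ after being added to the data, one can take $\chi=\chi'/(1-\chi')$.

**Lemma A.1** (Matrix Chernoff; Tropp, 2012, Theorem 1.1, and Tropp, 2011, Theorem 2.2). *Let $Z$ be a sum of positive semidefinite $D\times D$ matrices of norm at most $R$. Suppose they are independent, or are sampled uniformly without replacement from a finite list. If $m_-I\preceq\mathbb EZ\preceq m_+I$, then*

$$\mathbb P\big(\lambda_{\min}(Z)\le m_-/2\big)\le De^{-m_-/(8R)},\qquad \mathbb P\big(\lambda_{\max}(Z)\ge2m_+\big)\le De^{-m_+/(3R)} .$$

We also use two Poincaré inequalities. An $L$-Lipschitz function on the unit sphere of $\mathbb R^d$ has variance at most $L^2/(d-1)$. A Lipschitz function $F$ of a standard Gaussian vector satisfies, for each $q\ge2$ (Pisier, 1986),

$$\|F-\mathbb EF\|_{L^q}\le C_q\,\big\|\,\|\nabla F\|\,\big\|_{L^q}.\tag{4}$$

### A.2. Geometry of the Hidden Layers

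Fix $1\le t\le\ell$. Write $h=a^t$, $\bar h=\mathbb E_xh(x)$ and $e=\bar h/\|\bar h\|$, and decompose

$$h(x)=s(x)\,e+\tau(x)\,y(x),\qquad y(x)\perp e,\quad\|y(x)\|=1,\quad\tau(x)\ge0 .$$

Let $\xi=C\Lambda/\sqrt n$ for a large constant $C$. Call $x$ *good* if $|s(x)-\sqrt{\rho_t}|+|\tau(x)-\sqrt{1-\rho_t}|\le\xi$.

**Lemma A.2.** *Except with negligible probability, the following hold.*

*(a) The norm $\|h\|$ is polynomially bounded on the sphere. The inputs that are not good have negligible probability, as do the pairs with $|y(x)\cdot y(x')|>\xi$.*

*(b) All training inputs are good, and $|y(x_i)\cdot y(x_{i'})|\le\xi$ for $i\ne i'$. The matrix $\tilde H$ with rows $\tau(x_i)y(x_i)$ satisfies $\|\tilde H\|^2\le CN/n$.*

*Proof.* The usual operator norm bounds for Gaussian matrices make $h$ Lipschitz with constant $C\sqrt{d/n}$. Since $h(0)=0$, the polynomial bound follows.

Independent inputs satisfy $|x\cdot x'|\le\Lambda/\sqrt n$ except with negligible probability. Given their representations $a,a'$ in one layer, their inner product in the next layer is an average of $n$ iid subexponential variables. Its mean is $\|a\|\|a'\|\kappa(\cos\angle(a,a'))$, and $\kappa$ is 1-Lipschitz. Bernstein's inequality and induction over layers give, except with negligible probability,

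$$\|h(x)\|^2=1+O(\Lambda/\sqrt n),\qquad h(x)\cdot h(x')=\rho_t+O(\Lambda/\sqrt n).$$

By Fubini's theorem and Markov's inequality, we may fix the weights, and then $x$, outside negligible sets while keeping a negligible failure probability. Averaging over $x'$ gives $h(x)\cdot\bar h=\rho_t+O(\Lambda/\sqrt n)$. Averaging over $x$ gives the same estimate for $\|\bar h\|^2$. Since $0<\rho_t<1$, the estimates on $s$ and $\tau$ follow. The identity

$$\tau(x)\tau(x')\,y(x)\cdot y(x')=h(x)\cdot h(x')-s(x)s(x')$$

completes (a).

A union bound gives the first part of (b). The vector $\tau y=(I-ee^\top)h$ has mean zero, so the spherical Poincaré inequality bounds its second-moment matrix by $(C/n)I$. Good rows have norm at most 2, and $N/n\ge n^\epsilon$. Lemma A.1 now bounds $\|\tilde H\|^2$. ∎

From now on we take $t=\ell-1$ unless stated otherwise, and condition on weights $W^1,\dots,W^{\ell-1}$ that satisfy the lemma. For the rows $w_j$ of $W^\ell$, define

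$$\varphi_j(x)=(w_j\cdot h(x))_+,\qquad \mu_j=w_j\cdot e,\qquad u_j(x)=w_j\cdot y(x),$$

$$\theta_j=-\sqrt\beta\,\mu_j,\qquad g_j=e^{-\theta_j^2/2}.$$

Thus $a^\ell_j=\sqrt{2/n}\,\varphi_j$. The $\mu_j$ are iid standard Gaussians. They are independent of the components $w_j^\perp$ of $w_j$ orthogonal to $e$, which determine the $u_j$. For fixed $x$, each $u_j(x)$ is a standard Gaussian.

For good $x$ and $|\mu_j|\le\sqrt{2\Lambda}$,

$$\varphi_j(x)=\tau(x)\big(u_j(x)-\theta_j(x)\big)_+,\qquad \theta_j(x):=-\mu_j\frac{s(x)}{\tau(x)}=\theta_j+O(\xi\sqrt\Lambda).\tag{5}$$

If also $\theta_j\ge0$, Gaussian tail bounds give

$$\mathbb P_{w_j^\perp}\big(\varphi_j(x)>0\big)+\mathbb E_{w_j^\perp}\varphi_j(x)^2\le Cg_j .\tag{6}$$

Write $g_j=T_j^\beta$ with $T_j=e^{-\mu_j^2/2}$. A Gaussian tail bound and a change of variables give, for $\eta>0$ and every interval $U\subset[1/n,1]$,

$$\mathbb P(T_j\le\eta)\le\eta,\qquad\mathbb P(\theta_j\ge0,\ T_j\in U)\ge\frac{|U|}{\sqrt{4\pi\Lambda}} .\tag{7}$$

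A union bound gives $\max_j|\mu_j|\le\sqrt{2\Lambda}$ with probability $1-O(\Lambda^{-1/2})$. Also, $\mathbb E[g_j^{-1};\,|\mu_j|\le\sqrt{2\Lambda}]\le C\sqrt\Lambda\,n^{\alpha-1}$. Hence w.h.p.

$$\max_j|\mu_j|\le\sqrt{2\Lambda},\qquad\min_jg_j\ge n^{-\beta},\qquad\sum_jg_j^{-1}\lesssim n^\alpha .\tag{8}$$

Let $P'$ be the input distribution conditioned on being good. Inner products and norms of functions are taken in $L^2(P')$.

Call a good input *typical* if $\max_j\varphi_j(x)\le\Lambda$. For good $x$, the variable $w_j\cdot h(x)$ is a centered Gaussian of variance at most 4. Outside a negligible set of weights, the atypical inputs therefore have negligible probability. The polynomial bound on the features then gives $\langle\varphi_j,1\rangle\le2\Lambda$ for all $j$.

### A.3. Proof of Theorem 1

We first show that averages over inputs near a kink concentrate in relative terms, even when the kink is rarely visited.

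**Lemma A.3.** *Let $|\theta|\le\sqrt{2\beta\Lambda}$ and $g=e^{-\theta^2/2}$. Let $F$ be $L$-Lipschitz and supported in $[\theta-2/\Lambda,\theta+2/\Lambda]$. For a standard Gaussian vector $w$, put $\bar F(w)=\mathbb E_{x\sim P'}F(w\cdot y(x))$. Except with negligible probability, uniformly in $\theta$ and $F$,*

$$\big|\bar F(w)-\mathbb E_{u\sim\mathcal N(0,1)}F(u)\big|\le L\,n^{-1/5}g .$$

*Proof.* Let $V(u)=e^{-\Lambda|u-\theta|}$ and define $\bar V$ in the same way as $\bar F$. The Gaussian density at $u$ is at most $ge^{|\theta||u-\theta|}$, so $\mathbb E\bar V\le g$ for large $n$.

Let $\delta$ be the negligible probability that $|y(x)\cdot y(x')|>\xi$ under $P'\otimes P'$. Every Lipschitz function $F_0$ with $|F_0'|\le L_0V$ satisfies, for almost every $w$,

$$\|\nabla\bar F_0\|^2=\mathbb E_{x,x'}\big[F_0'(w\cdot y(x))\,F_0'(w\cdot y(x'))\,y(x)\cdot y(x')\big]\le L_0^2\big(\xi\bar V^2+\delta\big).$$

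By (4),

$$\|\bar F_0-\mathbb E\bar F_0\|_{L^q}\le C_qL_0\big(\sqrt\xi\,\|\bar V\|_{L^q}+\sqrt\delta\big).$$

First take $F_0=V$ and $L_0=\Lambda$. Since $\Lambda\sqrt\xi\to0$ and $g\ge n^{-\beta}$, rearranging gives $\|\bar V\|_{L^q}\le2g$ for fixed $q$ and large $n$.

Now take $F_0=F$ and $L_0=e^2L$. This gives $\|\bar F-\mathbb E\bar F\|_{L^q}\le C_q'L\sqrt\xi\,g$. Since $\sqrt\xi\lesssim n^{-1/4}$ and $q$ is arbitrary, Markov's inequality finishes the proof. ∎

The next proposition is the main estimate.

**Proposition A.4.** *W.h.p., for all $b_0\in\mathbb R$ and $b\in\mathbb R^n$,*

$$\Big\|b_0+\sum_jb_j\varphi_j\Big\|^2\ge\frac c{\Lambda^4}\sum_jg_jb_j^2 .$$

*Proof.* Condition on $\mu=(\mu_j)$ satisfying (8). Write $\varphi_j^\circ=\varphi_j-\langle\varphi_j,1\rangle$.

*Test functions.* Fix an integer $Q\ge4\beta+16$ and a smooth function $\zeta$, compactly supported in $(-1,1)$, with $\zeta^{(Q-2)}(0)=1$. Define

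$$\Gamma_j(u)=e^{(u^2-\theta_j^2)/2}\,\zeta^{(Q)}\big(\Lambda(u-\theta_j)\big),\qquad\gamma_j(x)=\Gamma_j(u_j(x)).$$

On the support of $\Gamma_j$ we have $|u^2-\theta_j^2|\le1$. Hence $|\Gamma_j|\le C$ and $|\Gamma_j'|\le C\Lambda$, and the support has Gaussian measure at most $Cg_j$.

The exponential factor cancels the Gaussian density. Integration by parts therefore gives, for $u\sim\mathcal N(0,1)$,

$$\mathbb E[\Gamma_j(u)u^q]=0\quad(0\le q<Q),\qquad\mathbb E[\Gamma_j(u)(u-\theta_j)_+]=\frac{g_j}{\sqrt{2\pi}\,\Lambda^2}.\tag{9}$$

*Diagonal terms.* Apply Lemma A.3 to $\Gamma_j(u)(u-\theta_j)_+$, to $\Gamma_j^2$ and to $|\Gamma_j|$. Each is $C\Lambda$-Lipschitz. By (5), on the support of $\gamma_j$ the function $\varphi_j$ differs from $\sqrt{1-\rho_{\ell-1}}\,(u_j-\theta_j)_+$ by $O(\xi\sqrt\Lambda)$. So w.h.p., for all $j$,

$$\langle\gamma_j,\varphi_j\rangle\ge cg_j/\Lambda^2,\qquad\|\gamma_j\|^2\le Cg_j .\tag{10}$$

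*Cross terms.* Let $R_j(\varrho)=\mathbb E[\Gamma_j(u)\Gamma_j(u')]$, where $u,u'$ are standard Gaussians with correlation $\varrho$. By (9), the Hermite expansion of $\Gamma_j$ has no terms of degree below $Q$. Thus $|R_j(\varrho)|\le C|\varrho|^Q$. For any function $\psi$ independent of $w_j^\perp$, Cauchy–Schwarz and Lemma A.2 give

$$\mathbb E_{w_j^\perp}\langle\gamma_j,\psi\rangle^2=\mathbb E_{x,x'}\big[\psi(x)\psi(x')R_j(y(x)\cdot y(x'))\big]\le C\xi^Q\|\psi\|^2 .$$

Apply this with $\psi=1$, $\psi=\varphi_i^\circ$ and $\psi=\gamma_i$, for $i\ne j$. In each case $\mathbb E\|\psi\|^2\le C\Lambda$. There are $O(n^2)$ such terms, and $\xi^Q\lesssim n^{-2\beta-8}$. By Markov's inequality, w.h.p.

$$|\langle\gamma_j,1\rangle|,\ |\langle\gamma_j,\varphi_i^\circ\rangle|,\ |\langle\gamma_j,\gamma_i\rangle|\le n^{-\beta-2}\qquad\text{for all }i\ne j.\tag{11}$$

Since $\langle\varphi_j,1\rangle\le2\Lambda$ and $g_j\ge n^{-\beta}$, the first bound in (10) also holds with $\varphi_j^\circ$ in place of $\varphi_j$.

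*Combining the bounds.* Put $\gamma=\sum_jb_j\gamma_j$, $\psi=\sum_jb_j\varphi_j^\circ$ and $\Delta=\sum_jg_jb_j^2$. By (11), the cross terms contribute at most $n^{-\beta-1}\|b\|^2\le\Delta/n$ to each of $\langle\gamma,\psi\rangle$ and $\|\gamma\|^2$. Hence

$$\langle\gamma,\psi\rangle\ge c\Delta/\Lambda^2,\qquad\|\gamma\|^2\le C\Delta .$$

Cauchy–Schwarz gives $\|\psi\|^2\ge c\Delta/\Lambda^4$. Adding a constant to the centered function $\psi$ can only increase its norm. ∎

For $J\subset\{1,\dots,n\}$, let $\phi_J=(a^\ell_J,1)$, let $\Sigma_J$ be its second-moment matrix, and put $\Omega_J=1+\sum_{j\in J}g_j^{-1}$.

**Corollary A.5.** *W.h.p., $\phi_J(x)^\top\Sigma_J^{-1}\phi_J(x)\le C\Lambda^6\Omega_J$ for every $J$ and every typical $x$. Also $\lambda_{\min}(\Sigma)\gtrsim n^{-1-\beta}$.*

*Proof.* Let $\psi=b_0+\sum_{j\in J}b_j\varphi_j$, and note that $\|\psi\|^2\le2\,\mathbb E_x\psi^2$. For typical $x$, Cauchy–Schwarz and Proposition A.4 give

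$$|\psi(x)|\le|\langle\psi,1\rangle|+2\Lambda\sum_{j\in J}|b_j|\le C\Lambda^3\,\Omega_J^{1/2}\,\|\psi\| .$$

This is the first claim. For $\psi=b_0+b\cdot a^\ell$, the proposition and (8) give $\|\psi\|^2\gtrsim n^{-1-\beta}\|b\|^2$. We also have $|b_0|\le\|\psi\|+C\Lambda\|b\|$, and the second claim follows. ∎

*Proof of Theorem 1.* The leverage bound follows from Corollary A.5 and (8). The corollary also gives the eigenvalue lower bound for $i=1$.

Let $i\ge2$. By Proposition A.4, the block of $\Sigma$ without the bias coordinate dominates $c\,n^{-1}\Lambda^{-4}\,\mathrm{diag}(g_j)$. By (7) and Markov's inequality, w.h.p. fewer than $i-1$ neurons have $T_j\le i/(\Lambda n)$. The $(i-1)$-th smallest eigenvalue of the block is therefore $\gtrsim n^{-1}(i/n)^\beta$. Interlacing gives the lower bound for $\Sigma$.

For the upper bound, we find $2i$ neurons with $\theta_j\ge0$ and $g_j\lesssim(i/n)^\beta$. Put $\eta=i\Lambda^2/n$. If $\eta\le1$, such neurons exist w.h.p. by (7) with $U=[\eta/2,\eta]$. If $\eta>1$, any $2i$ neurons with $\theta_j\ge0$ will do, and these exist w.h.p. because $2i\le n/4$.

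By (6) and Markov's inequality, w.h.p. the corresponding block of $\Sigma$ has trace $\lesssim i\,n^{-1}(i/n)^\beta$. Inputs that are not good contribute negligibly to this trace. The $i$-th smallest eigenvalue of the block is at most its trace divided by $i$. Interlacing completes the proof. ∎

We record the consequence for finite samples.

**Corollary A.6.** *Let $J$ depend only on the weights. For $N'\ge\Lambda^8\Omega_J$ iid inputs, w.h.p. $\sum_{i\le N'}\phi_J(x_i)\phi_J(x_i)^\top\succeq N'\Sigma_J/3$. Consequently, w.h.p. $\max_i\Pi_{ii}\lesssim k_*/N$.*

*Proof.* Discarding atypical inputs changes $\Sigma_J$ by a negligible amount, while $\lambda_{\min}(\Sigma_J)\gtrsim n^{-1-\beta}$. Apply Lemma A.1 to the whitened typical terms, with $R=C\Lambda^6\Omega_J$.

Now take $J=\{1,\dots,n\}$, so that $\Omega_J\lesssim n^\alpha$. W.h.p. all training inputs are typical. If $N\ge\Lambda^8\Omega_J$, then $\Pi_{ii}\lesssim n^\alpha/N$ by Corollary A.5. Otherwise $N\lesssim n^\alpha$, and the same bound follows from $\Pi_{ii}\le1$. In both cases $\Pi_{ii}\lesssim\min\{1,n^\alpha/N\}=k_*/N$. ∎

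### A.4. Proof of Theorem 2

**Lemma A.7.** *There is a constant $\lambda_0>0$ such that w.h.p. $\Phi^m\Phi^{m\top}\succeq\lambda_0I$.*

*Proof.* Condition on training inputs that satisfy Lemma A.2(b), leaving $W^\ell$ and $v$ random. The gradient of $f$ with respect to $w_j$ is $\sqrt{2/n}\,v_j\mathbf 1[\varphi_j(x)>0]\,h(x)$. Let $D_j$ be the diagonal matrix with entries $\mathbf 1[\varphi_j(x_i)>0]$. Discarding the component of $h$ along $e$ gives

$$\Phi^m\Phi^{m\top}\succeq\sum_jZ_j,\qquad Z_j=\frac2n\min\{v_j^2,1\}\,D_j\tilde H\tilde H^\top D_j .$$

The $Z_j$ are iid, and $\|Z_j\|\le CN/n^2\le Cn^{-\epsilon}$.

Let $c_{q,i}$ be the $q$-th normalized Hermite coefficient of $\mathbf 1[u>\theta_j(x_i)]$. Then

$$\mathbb E\big[D_j\tilde H\tilde H^\top D_j\mid\mu_j\big]_{ii'}=\sum_{q\ge0}\tau(x_i)c_{q,i}\;\tau(x_{i'})c_{q,i'}\;\big(y(x_i)\cdot y(x_{i'})\big)^{q+1}.$$

Each term is positive semidefinite by the Schur product theorem, so we may keep only $q=3$. Since $N\xi^4\to0$, the matrix with entries $(y(x_i)\cdot y(x_{i'}))^4$ dominates $I/2$.

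With probability bounded below, $|\mu_j|\le1/(4\sqrt\beta)$. On this event $|\theta_j(x_i)|\le1/2$ for all $i$, and so

$$|c_{3,i}|=\frac{|\theta_j(x_i)^2-1|\,e^{-\theta_j(x_i)^2/2}}{\sqrt{12\pi}}\ge c .$$

Therefore $\mathbb E\sum_jZ_j\succeq cI$. Lemma A.1 gives the claim, with failure probability at most $Ne^{-cn^\epsilon}$. ∎

*Proof of Theorem 2.* Let $K=\Phi^p\Phi^{p\top}\succeq\lambda_0I$ and $\Psi(\lambda)=\sigma^2\lambda/(\sigma^2+\lambda)$. The Rich-BLL prior covariance on the training inputs is

$$\Phi^r(I+A^\top A)\Phi^{r\top}=\Pi K\Pi .$$

The two posterior covariances on these inputs are therefore $\Psi(\Pi K\Pi)$ and $\Psi(K)$. They satisfy

$$\Psi(\lambda_0)\Pi\preceq\Psi(\Pi K\Pi)\preceq\sigma^2\Pi,\qquad\Psi(\lambda_0)I\preceq\Psi(K)\preceq\sigma^2I .$$

This proves the first two claims.

For the third, use Lemma A.2 with $t=\ell$, and take $b=(y(x_i),0)$ in (2). The numerator is $\tau(x_i)^2\ge c$. The denominator is at most $1+\sigma^{-2}\|\tilde H\|^2\le CN/n$. ∎

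### A.5. An Input Singled Out by a Rare Neuron

**Proposition A.8.** *Let $\beta>1$ and $n\Lambda^2\le k\le k_*/\Lambda^{2\beta+1}$. W.h.p. some index $i$ satisfies*

$$\Pi_{ii}\gtrsim k_*/N,\qquad S^{\rm bll}(x_i)\lesssim n/N,\qquad S^{B,k}(x_i)\lesssim n/N .$$

*Proof.* *Choosing the neuron.* Apply (7) with $U=[\eta,2\eta]$ and $\eta=\Lambda^2k_*^{-1/\beta}\ge\Lambda^2/n$. W.h.p. some neuron $j$ has

$$\theta_j\ge0,\qquad\Lambda^{2\beta}/k_*\le g_j\le2^\beta\Lambda^{2\beta}/k_* .$$

Take the first such $j$. This choice depends only on $\mu$, which we now fix subject to (8). Note that $kg_j\to0$. By (6) and Markov's inequality, w.h.p.

$$\sum_{i\le N}\varphi_j(x_i)^2\le\Lambda Ng_j\lesssim N/k_*,\qquad\varphi_j(x_i)=0\ \text{ for all }i\in\mathcal S .\tag{12}$$

*Choosing the input.* Let

$$\mathcal I=\{i:\ 1/\Lambda\le u_j(x_i)-\theta_j\le2/\Lambda\}.$$

Apply Lemma A.3 to the tent function of height one on $[\theta_j+1/\Lambda,\theta_j+2/\Lambda]$. Given the weights, each index then belongs to $\mathcal I$ independently with probability at least $cg_j/\Lambda$. Since $Ng_j/\Lambda\to\infty$, w.h.p. $|\mathcal I|\ge cNg_j/\Lambda$.

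Let $S^-$ be the BLL variance after feature $j$ is deleted. Let $\mathcal B$ consist of the indices $i$ with at least one of these properties:

1. $i\in\mathcal S$.
2. $S^-(x_i)>\Lambda n/N$.
3. With feature $j$ deleted, the leverage of $x_i$ among the inputs indexed by $\mathcal S\cup\{i\}$ exceeds $\Lambda n/k$.

The first property holds for $k=o(N)$ indices. The second holds for $O(N/\Lambda)$ indices, because $\sum_iS^-(x_i)\le\sigma^2n$. For $i\notin\mathcal S$, exchangeability shows that the leverage in the third has mean at most $n/(k+1)$. Thus $|\mathcal B|=o(N)$ w.h.p.

The set $\mathcal B$ does not depend on $w_j^\perp$. Given everything except $w_j^\perp$, each index lies in $\mathcal I$ with probability at most $Cg_j/\Lambda$. Hence $|\mathcal I\cap\mathcal B|=o(Ng_j/\Lambda)$ w.h.p., and there is some $i\in\mathcal I\setminus\mathcal B$. By (5), $c/\Lambda\le\varphi_j(x_i)\le1$.

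*Leverage.* The vector $\boldsymbol\varphi=(\varphi_j(x_{i'}))_{i'\le N}$ lies in the range of $\Pi$. By (12),

$$\Pi_{ii}\ge\varphi_j(x_i)^2/\|\boldsymbol\varphi\|^2\gtrsim k_*/N .$$

*BLL variance.* Let $z$ attain the minimum in (2) for $S^-(x_i)$, so that $\sigma^2\|z\|^2\le S^-(x_i)$. Using the same $z$ with feature $j$ restored gives

$$\begin{aligned}S^{\rm bll}(x_i)&\le S^-(x_i)+\frac2n\big(\varphi_j(x_i)-z\cdot\boldsymbol\varphi\big)^2\\&\le S^-(x_i)\Big(1+\frac{4\|\boldsymbol\varphi\|^2}{\sigma^2n}\Big)+\frac4n .\end{aligned}$$

We have $\|\boldsymbol\varphi\|^2\lesssim N/k_*\le n$ and $1/n\le n/N$. Therefore $S^{\rm bll}(x_i)\lesssim n/N$.

*Subsampled variance.* By (12), row and column $j$ of $G_k$ vanish, and so does column $j$ of $A_k$. Coordinate $j$ thus decouples from the others in the subsampled posterior and keeps its prior variance 1. It contributes $2\varphi_j(x_i)^2/n\le2/n$.

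For the other coordinates, use (3) with $G_k$ and noise variance $\sigma^2k/N$. Since $i\notin\mathcal B$ and $\Lambda n/k\le1/2$, we may take $\chi=2\Lambda n/k$. This gives

$$S^{B,k}(x_i)\le\frac2n+\frac{2\sigma^2\Lambda n}N\lesssim\frac nN .\qquad∎$$

### A.6. Proof of Theorem 3

*Part (a).* Let $J=\{j:g_j>n^{-\epsilon/2}\}$. By (7) and Markov's inequality, w.h.p. $n-|J|\le\Lambda n^{1-\epsilon/(2\beta)}$. Since $\Omega_J\le1+n^{1+\epsilon/2}$, Corollary A.6 applies with $N'=N$.

Together with Proposition A.4, it shows that the block of $G$ indexed by $J$ has smallest eigenvalue $\gtrsim Nn^{-1-\epsilon/2}\ge n^{\epsilon/2}$. By interlacing, $G$ has at least $|J|$ eigenvalues of this size. Hence

$$\sum_iS^{\rm bll}(x_i)=\operatorname{tr}\Psi(G)\ge\sigma^2r-O(n^{1-c}),\qquad\sum_i\sigma^2\Pi_{ii}\le\sigma^2r .$$

Every difference $\sigma^2\Pi_{ii}-S^{\rm bll}(x_i)$ is nonnegative, and $S^{\rm bll}(x_i)\ge cn/N$ by Theorem 2. So w.h.p. all but $o(N)$ indices satisfy

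$$\sigma^2\Pi_{ii}\le(1+o(1))\,S^{\rm bll}(x_i),\qquad\Pi_{ii}\le\Lambda n/N .\tag{13}$$

Now add the fresh input $x$ to the data. Let $\chi$ be its leverage and $S^+$ its BLL variance in the enlarged set. By exchangeability, (13) holds for this point w.h.p. Adding an observation cannot increase the BLL variance, and $I+A^\top A\succeq I$. Together with (3), these facts give

$$\frac{cn}N\le S^+\le S^{\rm bll}(x)\le S^B(x)\le\frac{\sigma^2\chi}{1-\chi}\le(1+o(1))\,S^+\lesssim\frac nN .$$

In the same way, $S^{\rm ntk}(x)$ is at least its value in the enlarged set. That value is at least $c$ by Theorem 2.

*Part (b).* The upper bound follows from (3), Corollary A.6 and $S^{\rm bll}(x_i)\ge cn/N$. If $\beta\le1$, then $k_*=n$, and the lower bound follows from $S^B\ge S^{\rm bll}$. If $\beta>1$, apply Proposition A.8 with $k=\lceil n\Lambda^2\rceil$ and use $S^B(x_i)\ge c\,\Pi_{ii}$.

In both parts, the upper bounds on $S^B$ come from (3), which holds for every prior. ∎

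### A.7. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Part (b) follows from Proposition A.8 and Theorem 2.

In part (a), the case $k=N$ is trivial. Otherwise $n^\alpha\Lambda^C\le k\le N$. For large $C$, Corollary A.6 shows that $G$ is invertible and $\max_i\Pi_{ii}\lesssim n^\alpha/N$.

Apply Lemma A.1, without replacement, to the matrices $G^{-1/2}\phi^r(x_i)\phi^r(x_i)^\top G^{-1/2}$. Here $m_\pm=k/N$ and $R=\max_i\Pi_{ii}$. W.h.p.,

$$\tfrac12G\preceq\tfrac NkG_k\preceq2G .$$

Lemma A.7 gives

$$A^\top A=G^{-1}\Phi^{r\top}(\Phi^m\Phi^{m\top})\Phi^rG^{-1}\succeq\lambda_0G^{-1}.\tag{14}$$

The lemma passes to principal submatrices, so also $A_k^\top A_k\succeq\lambda_0G_k^{-1}\succeq\lambda_0G^{-1}$. Both prior precisions are therefore at most $G/\lambda_0$. It follows that both posterior precisions lie between $G/(2\sigma^2)$ and $(2\sigma^{-2}+\lambda_0^{-1})G$. Inverting proves (a). ∎

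*Proof of Theorem 5.* Let $x^*$ maximize $S^B$ over the training inputs. By Theorems 2 and 3(b), its variance for the list $X$ is $\gtrsim k_*/N$. The list $X'$ contains at least $M=\lceil N/(10k)\rceil$ copies of $x^*$. By (3), its variance for $X'$ is at most $10\sigma^2k/N$. The ratio of the two target values is thus $R\gtrsim k_*/k$.

Run the algorithm on both lists with the same random bits. The positions read on $X$ are independent of the overwritten positions. The two sets intersect with probability at most $kM/N\le1/5$.

When they do not intersect, the two runs return the same number. That number is wrong by a factor of at least $\sqrt R$ for one of the targets. The two error probabilities therefore sum to at least $4/5$, which proves the lower bound.

It remains to check Theorem 4(a) for $X'$. At least $N/2$ iid entries survive the overwriting, and every entry is typical. Corollaries A.5 and A.6 therefore give the same leverage bound as for $X$.

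Inequality (14) also holds for lists with repetitions. A vector $z$ in the column space of $\Phi^r$ is constant on copies of an input. If the distinct inputs have multiplicities $m_i$ and values $z_i$, then Lemma A.7 gives

$$\|\Phi^{m\top}z\|^2\ge\lambda_0\sum_im_i^2z_i^2\ge\lambda_0\|z\|^2 .$$

The same argument applies to the subsample, and the rest of the proof of Theorem 4(a) is unchanged. ∎
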